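# The Radius of a Local Maximum in the Quadratic Program for Maximum Clique

Claude

*Autonomous unpublished manuscript*

In 1995, Pelillo and Jagota proved that the characteristic vector of a vertex set is a strict local maximum of the Motzkin–Straus program exactly when the set is a strictly maximal clique. We give sharp bounds on how far such a maximum extends. Suppose the clique has $k$ vertices, and $r$ is the least number of them that must be dropped to reach another clique at least as large, with $2\le r<\infty$. Then the radius of strict optimality, in total variation distance, lies in $((r-1)/k,\,r/k]$. For every such $r$ we find the best possible constants, both for this distance and for the Euclidean one. We also obtain total variation results for non-strict maxima at cliques and for polytopes of infeasible maxima.

## 1 INTRODUCTION

Let $G$ be a simple graph with vertex set $V=\{1,\dots,n\}$ and adjacency matrix $A$. A *clique* is a set of pairwise adjacent vertices. A clique $C$ is *maximal* if each vertex outside $C$ has a non-neighbor in $C$, and *strictly maximal* if each has at least two. The *characteristic vector* $\mathbf x^C$ of a nonempty set $C$ equals $1/|C|$ on $C$ and $0$ elsewhere. We write $a_+=\max(a,0)$, $p(R)=\sum_{i\in R}p_i$, and $\|\cdot\|$ for the Euclidean norm.

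The Motzkin–Straus program is

$$\text{maximize } f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x\quad\text{subject to } \mathbf x\in\mathcal K, \tag{1}$$

where $\mathcal K=\{\mathbf x\ge \mathbf 0: x(V)=1\}$. The *total variation distance* on $\mathcal K$ is

$$d(\mathbf x,\mathbf x')=\tfrac12\sum_i|x_i-x_i'|=\sum_i(x_i'-x_i)_+ ,$$

and $B(\mathbf x,\epsilon)$ is the closed ball of radius $\epsilon$ in $\mathcal K$ for this distance. At the characteristic vector of a clique of size $k$, the objective equals $f_k=\frac12(1-1/k)$.

The following theorems are due to Motzkin and Straus [1] and to Pelillo and Jagota [2], respectively. The second was found independently by Gibbons *et al.* [3].

**Theorem 1** *The maximum value of (1) is $f_\omega$, where $\omega$ is the largest size of a clique in $G$.*

**Theorem 2** *For a nonempty $C\subseteq V$, the vector $\mathbf x^C$ is a strict local maximum of (1) exactly when $C$ is a strictly maximal clique.*

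Much is now known about which points are local maxima. Gibbons *et al.* [3] gave optimality criteria that can be tested in polynomial time. Hungerford and Rinaldi [4] showed that a maximal clique need not give a local maximum. Tang *et al.* [5] related local maxima to multipartite subgraphs and answered the two questions left in [2]. Laurent and Vargas [6] describe local and global optimizers in the stable set formulation, and Beretta *et al.* [7] study Kuhn–Tucker points. Regularization makes the local maxima correspond exactly to the maximal cliques [8, 4].

These characterizations leave the size of the neighborhood unspecified. In this paper we show that it is governed by a combinatorial parameter. Let $C$ be a strictly maximal clique of size $k$ that is not the unique maximum clique. Let $r$ be the minimum of $|C\setminus D|$ over cliques $D\ne C$ with $|D|\ge k$. Let $\rho$ and $\rho_2$ be the total variation and Euclidean distances from $\mathbf x^C$ to the set of other points of $\mathcal K$ that are at least as good. Our main result, Theorem 6, states that

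$$r-1+\tau_r\le k\rho\le r,\qquad \frac{r-1}{\sqrt r}\le k\rho_2\le\sqrt{2r}, \tag{2}$$

where

$$\tau_2=\frac13,\qquad \tau_r=\frac1{1+\sqrt r}\quad(r\ge3).$$

None of the four bounds can be improved for any $r$.

It follows that, for each integer $s\ge1$, the vector $\mathbf x^C$ is the unique maximum of $f$ on $B(\mathbf x^C,s/k)$ if and only if $r>s$. Thus optimality over a ball is equivalent to optimality under exchanges that drop at most $s$ vertices. The case $s=1$ gives Theorem 2 with an explicit neighborhood. To our knowledge, neither (2) nor this equivalence was known.

## 2 FEASIBLE MAXIMA

Throughout this section, unless stated otherwise, $C$ is a clique of size $k\ge1$. The minimum or infimum of an empty set is $\infty$.

**Definition 1** *The* exchange numbers *of $C$ are*

$$r(C)=\min\{|C\setminus D|: D\ne C,\ |D|\ge k\},\qquad r^+(C)=\min\{|C\setminus D|: |D|>k\},$$

*where $D$ ranges over the cliques of $G$.*

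So $C$ is maximal exactly when $r(C)\ge1$, and strictly maximal exactly when $r(C)\ge2$.

**Definition 2** *The* radius *$\rho(C)$ is the infimum of $d(\mathbf x,\mathbf x^C)$ over all $\mathbf x\in\mathcal K\setminus\{\mathbf x^C\}$ with $f(\mathbf x)\ge f_k$. Using Euclidean distance instead defines $\rho_2(C)$. Keeping $d$ but requiring $f(\mathbf x)>f_k$ defines $\rho^+(C)$.*

We use a standard rescaling of (1). Let $M=J-A$, where $J$ is the all-ones matrix, and put $\varphi(\mathbf p)=2p(V)-\mathbf p^TM\mathbf p$. For $\mathbf x\in\mathcal K$,

$$\varphi(k\mathbf x)-k=2k^2\,(f(\mathbf x)-f_k). \tag{3}$$

For $j\notin C$, let $N_j$ be the set of non-neighbors of $j$ in $C$. If $S\subseteq V\setminus C$ is a clique and $\mathbf p$ vanishes outside $C\cup S$, expansion gives

$$\varphi(\mathbf p)-k=\sum_{j\in S}\Big[2p_j\big(1-p(N_j)\big)-p_j^2\Big]-\sum_{i\in C}(1-p_i)^2. \tag{4}$$

For $\mathbf z\in[0,1]^C$ define

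$$w_j(\mathbf z)=\Big(1-\sum_{i\in N_j}(1-z_i)\Big)_+ .$$

We first bound $f$ in terms of the mass removed from $C$.

**Proposition 3** *Let $\mathbf x\in\mathcal K$, let $z_i=(1-kx_i)_+$ for $i\in C$, and let $t=z(C)=k\,d(\mathbf x,\mathbf x^C)$. There is a clique $S\subseteq V\setminus C$, possibly empty, such that for every $\lambda\ge0$*

$$2k^2(f(\mathbf x)-f_k)\le 2\lambda t+\sum_{j\in S}(w_j(\mathbf z)-\lambda)_+^2-\|\mathbf z\|^2. \tag{5}$$

**Proof:** Put $\mathbf p=k\mathbf x$. We apply the mass-shifting argument of [1] outside $C$. If two non-adjacent vertices outside $C$ both have positive mass, then $\varphi$ is affine along transfers of mass between them. One of them can therefore be emptied into the other without decreasing $\varphi$. Repeat this until the support outside $C$ is a clique $S$.

The components on $C$ have not changed, so $p(S)=\sum_{i\in C}(1-p_i)\le t$. Since $p_i\ge1-z_i$ and $(1-p_i)^2\ge z_i^2$ on $C$, equations (3) and (4) give

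$$2k^2(f(\mathbf x)-f_k)\le\sum_{j\in S}\big(2p_jw_j(\mathbf z)-p_j^2\big)-\|\mathbf z\|^2 .$$

Finally, $2yw-y^2\le2\lambda y+(w-\lambda)_+^2$ for all $y\ge0$. ∎

Given a clique $S\subseteq V\setminus C$ and a set $R\subseteq C$, let $e(R)$ count the vertices $j\in S$ with $N_j\subseteq R$. Together with $C\setminus R$, these vertices form a clique of size $k-|R|+e(R)$. By Definition 1,

$$e(R)\le|R|\quad\text{if }|R|<r^+(C),\qquad e(R)\le(|R|-1)_+\quad\text{if }|R|<r(C). \tag{6}$$

To apply (6) to fractional vectors we use Madow's systematic sampling [9]. A random set $R$ has *marginals* $\mathbf z$ if $\Pr(i\in R)=z_i$ for all $i$.

**Proposition 4** *Let $U$ be finite and $\mathbf z\in[0,1]^U$. There is a random set $R\subseteq U$ with marginals $\mathbf z$ and $\lfloor z(U)\rfloor\le|R|\le\lceil z(U)\rceil$. Given disjoint sets $P_h\subseteq U$ with $z(P_h)\le1$, one can also require $|R\cap P_h|\le1$ for all $h$.*

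**Proof:** Lay half-open intervals of lengths $z_i$ end to end, keeping those of each $P_h$ consecutive. Choose $\theta$ uniformly in $[0,1)$, and select the intervals that meet $\theta+\mathbb Z$. ∎

The key step is to intersect two samples. Let $R,R'\subseteq C$ be independent, with marginals $\mathbf a$ and $\mathbf b$, and put $Q=R\cap R'$. The union bound gives $\Pr(N_j\subseteq R)\ge w_j(\mathbf a)$, and likewise for $R'$. Hence

$$\mathbb E\,e(Q)\ge\sum_{j\in S}w_j(\mathbf a)w_j(\mathbf b),\qquad \mathbb E|Q|=\mathbf a^T\mathbf b. \tag{7}$$

**Proposition 5** *Let $S\subseteq V\setminus C$ be a clique, let $s\ge1$ be an integer, and let $\mathbf z\in[0,1]^C$ satisfy $z(C)\le s$. Put $\Gamma=\|\mathbf z\|^2-\sum_{j\in S}w_j(\mathbf z)^2$.*

1. *If $s<r^+(C)$, then $\Gamma\ge0$.*
2. *If $s<r(C)$, then $\Gamma\ge\max_i z_i^2$.*
3. *If $s<r(C)$, $z(C)=s$, and $\mathbf z$ has at most $\ell$ nonzero components, then $\Gamma\ge1/\lfloor \ell/s\rfloor$.*

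**Proof:** Draw $R$ and $R'$ independently from the distribution in Proposition 4. Then $|Q|\le s$, and (7) gives $\Gamma\ge\mathbb E(|Q|-e(Q))$. Part 1 follows from (6).

If $s<r(C)$, then (6) gives $\Gamma\ge\Pr(Q\ne\emptyset)$. This is at least $\Pr(i\in Q)=z_i^2$ for each $i$, which proves part 2.

In part 3, $R$ is always an $s$-subset of the support of $\mathbf z$. Form the graph on these subsets in which disjoint subsets are adjacent. Its cliques have size at most $\lfloor\ell/s\rfloor$. Theorem 1, applied to this graph and the distribution of $R$, gives $\Pr(Q=\emptyset)\le1-1/\lfloor\ell/s\rfloor$. ∎

We can now prove the main theorem.

**Theorem 6** *Let $C$ be a clique of size $k$, and let $r=r(C)$. If $r\le1$ then $\rho(C)=\rho_2(C)=0$, and if $r=\infty$ then both radii are infinite. If $2\le r<\infty$, then*

$$r-1+\tau_r\le k\rho(C)\le r\qquad\text{and}\qquad\frac{r-1}{\sqrt r}\le k\rho_2(C)\le\sqrt{2r}.$$

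**Proof:** The case $r\le1$ follows from Theorem 2. Let $r\ge2$, take $\mathbf x\in\mathcal K\setminus\{\mathbf x^C\}$, and let $\mathbf z,t,S$ be as in Proposition 3. Note that $t>0$. If $t\le s$ for some integer $s<r$, then (5) with $\lambda=0$ and Proposition 5(2) give

$$2k^2(f(\mathbf x)-f_k)\le-\max_i z_i^2<0. \tag{8}$$

This settles the case $r=\infty$. From now on $r$ is finite and $s=r-1$.

*Upper bounds.* Take a clique $D$ attaining $r(C)$, and delete vertices of $D\setminus C$ until $|D|=k$. Then $f(\mathbf x^D)=f_k$, while $d(\mathbf x^D,\mathbf x^C)=r/k$ and $\|\mathbf x^D-\mathbf x^C\|=\sqrt{2r}/k$.

*Lower bound on $\rho$.* By (8), it remains to show that $f(\mathbf x)<f_k$ when $t=s+\tau$ with $0<\tau<\tau_r$.

Since $t>s$, the vector $\mathbf z$ has at least $s+1$ positive components. Let $\zeta$ be the $(s+1)$-st largest. The continuous function $\lambda\mapsto\sum_i(z_i-\lambda)_+-(1-\lambda)s$ is positive at $0$ and nonpositive at $\zeta$. Choose a zero $\lambda\in(0,\zeta]$.

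Write the number of components with $z_i\ge\lambda$ as $s+q$, so that $q\ge1$. With $m_i=\min(z_i,\lambda)$ we have

$$(s+q)\lambda\le\sum_i m_i=t-(1-\lambda)s=\tau+\lambda s .$$

Hence $\lambda\le\tau/q<1$.

Define $z_i'=(z_i-\lambda)_+/(1-\lambda)$. The vector $\mathbf z'$ lies in $[0,1]^C$, has sum $s$, and has at most $s+q$ nonzero components. From $(1-\lambda)(1-z_i')\le1-z_i$ we get

$$(w_j(\mathbf z)-\lambda)_+\le(1-\lambda)\,w_j(\mathbf z').$$

Put $\nu=1+\lfloor q/s\rfloor$. Proposition 5(3), applied to $\mathbf z'$, now yields

$$\sum_{j\in S}(w_j(\mathbf z)-\lambda)_+^2\le\sum_i(z_i-\lambda)_+^2-\frac{(1-\lambda)^2}{\nu}. \tag{9}$$

Next, $z_i=m_i+(z_i-\lambda)_+$ and $z_i^2=m_i^2+2\lambda(z_i-\lambda)_++(z_i-\lambda)_+^2$. Therefore

$$\begin{aligned}
2\lambda t+\sum_i(z_i-\lambda)_+^2-\|\mathbf z\|^2&=2\lambda\sum_i m_i-\sum_i m_i^2\\
&\le2\lambda(\tau+\lambda s)-(s+q)\lambda^2\\
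&=s\lambda^2+(2\lambda\tau-q\lambda^2)\\
&\le\frac{s\tau^2}{q^2}+\frac{\tau^2}{q}\le\frac{r\tau^2}{q}.
\end{aligned}$$

Combining this with (5), (9) and $\lambda\le\tau$, we obtain

$$2k^2(f(\mathbf x)-f_k)\le\frac{r\tau^2}{q}-\frac{(1-\tau)^2}{\nu}.$$

If $r\ge3$, then $s\ge2$ and $\nu\le q$, so the right side is negative for $\tau<1/(1+\sqrt r)$. If $r=2$, then $\nu=q+1\le2q$, so it is negative for $\tau<1/3$.

*Lower bound on $\rho_2$.* Suppose $k\|\mathbf x-\mathbf x^C\|\le(r-1)/\sqrt r$. Then $\sigma=\|\mathbf z\|^2$ satisfies

$$0<\sigma\le\frac{s^2}{s+1}=s-1+\frac1{s+1}.$$

By (5) with $\lambda=0$, it suffices to prove $\sum_{j\in S}w_j(\mathbf z)^2<\sigma$.

Delete from $S$ all vertices with $w_j(\mathbf z)=0$. By Cauchy–Schwarz, any $s+1$ components of $\mathbf z$ sum to at most $s$. Every remaining $j$ therefore has $|N_j|\le s$. Also $|N_j|\ge2$, since $C$ is strictly maximal. If $s=1$, then $S$ is empty and we are done, so assume $s\ge2$.

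The function $W(\mathbf a,\mathbf b)=\sum_{j\in S}w_j(\mathbf a)w_j(\mathbf b)$ is convex in each argument. We round the arguments in turn, in the spirit of pipage rounding [10]. Choose a vertex $\mathbf a$ of the polytope $\{\mathbf a\in[0,1]^C:\mathbf a^T\mathbf z=\sigma\}$ that maximizes $W(\cdot,\mathbf z)$. Then choose a vertex $\mathbf b$ of $\{\mathbf b\in[0,1]^C:\mathbf a^T\mathbf b=\sigma\}$ that maximizes $W(\mathbf a,\cdot)$. Both polytopes contain $\mathbf z$, so $W(\mathbf a,\mathbf b)\ge W(\mathbf z,\mathbf z)$. Each of $\mathbf a,\mathbf b$ has at most one fractional component.

Let $R,R'$ be independent with marginals $\mathbf a,\mathbf b$, and let $Q=R\cap R'$. By (7), it suffices to show that $\mathbb E(e(Q)-|Q|)<0$. If $|Q|\le s$ almost surely, this follows from (6) and $\mathbb E|Q|=\sigma>0$.

Otherwise, put $Q_0=\{i:a_i=b_i=1\}$. We have $Q_0\subseteq Q$ and $|Q_0|\le\sigma<s$. Any other vertex of $Q$ is the fractional position of $\mathbf a$ or of $\mathbf b$. Since $|Q|>s$ is possible, $|Q_0|=s-1$ and the two fractional positions are distinct. They enter $Q$ independently, with probabilities summing to $\sigma-(s-1)\le1/(s+1)$. Thus $1\le |Q|\le s+1$, and

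$$\pi:=\Pr(|Q|=s+1)\le\frac1{4(s+1)^2}.$$

When $|Q|\le s$, (6) gives $e(Q)-|Q|\le-1$. When $|Q|=s+1$, each set $N_j\subseteq Q$ lies in one of the $s+1$ subsets of $Q$ of size $s$, so (6) gives $e(Q)\le(s+1)(s-1)$. Consequently

$$\mathbb E(e(Q)-|Q|)\le-(1-\pi)+\pi(s+1)^2<0. \qquad ∎$$

We next show that the constants are the right ones.

**Proposition 7** *Fix an integer $r\ge2$. Over all graphs and all cliques $C$ with $r(C)=r$, the upper bounds in Theorem 6 are attained, and the lower bounds are the infima of $k\rho(C)$ and $k\rho_2(C)$.*

**Proof:** In each example $V$ is the disjoint union of two cliques $C$ and $S$, so the sets $N_j$ determine the graph. All $N_j$ are nonempty. Hence $r(C)$ is the least size of a nonempty $R\subseteq C$ with $e(R)\ge|R|$. We describe points by $\mathbf p=k\mathbf x$ and evaluate them by (4).

*Upper bounds.* Let $|C|=|S|=r$, with no edges between $C$ and $S$. If $x(C)=\alpha$, then $f(\mathbf x)\le(\alpha^2+(1-\alpha)^2)f_r$, with equality only if $\mathbf x$ is constant on each clique. So $f(\mathbf x)\ge f_r$ only at $\mathbf x^C$ and $\mathbf x^S$, and both upper bounds are attained.

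*Lower bound on $\rho$, for $r=2$.* Let $|C|=2$ and $|S|=m\ge2$, with no edges between them. For $4/3<t\le2$, let $\mathbf p$ equal $1-t/2$ on $C$ and $t/m$ on $S$. Then $k\,d(\mathbf x,\mathbf x^C)=t$, and

$$\varphi(\mathbf p)-k=\tfrac32t^2-2t-t^2/m,$$

which is positive for large $m$.

*Lower bound on $\rho$, for $r\ge3$.* Let $C=\{1,\dots,r\}$. Let $S$ consist of one vertex with $N_j=\{1,i\}$ for each $i=2,\dots,r-1$, and $m\ge2$ vertices with $N_j=C$. Then $r(C)=r$.

Fix $\tau_r<\tau<1$. Put mass $0$ on $1,\dots,r-1$. Put mass $1-\tau$ on vertex $r$ and on each of the first $r-2$ vertices of $S$. Spread the remaining mass $Y=1+(r-1)\tau$ evenly over the last $m$ vertices. Then $k\,d(\mathbf x,\mathbf x^C)=r-1+\tau$, and

$$\varphi(\mathbf p)-k=(r-2)(1-\tau^2)+2\tau Y-\frac{Y^2}m-(r-1)-\tau^2=r\tau^2-(1-\tau)^2-\frac{Y^2}m .$$

This is positive for large $m$.

*Lower bound on $\rho_2$.* Let $|C|=r+m$ and $|S|=m\ge r$, and let every $N_j$ equal one fixed $r$-set $R\subseteq C$. Then $r(C)=r$. Fix $\zeta$ with $1-1/r<\zeta<1$, put $w=1-r(1-\zeta)>0$, and fix $Y$ with $2Yw>r\zeta^2$.

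Let $\mathbf p$ equal $1-\zeta$ on $R$, $Y/m$ on $S$, and $1+(r\zeta-Y)/m$ on $C\setminus R$. For large $m$ we have $\mathbf p/k\in\mathcal K$. As $m\to\infty$,

$$\varphi(\mathbf p)-k\to2Yw-r\zeta^2>0,\qquad k^2\|\mathbf x-\mathbf x^C\|^2\to r\zeta^2 .$$

Now let $\zeta$ decrease to $1-1/r$. ∎

There is a parallel result when ties are allowed.

**Theorem 8** *Let $C$ be a clique of size $k$, and let $u=r^+(C)$. If $u=0$ then $\rho^+(C)=0$, and if $u=\infty$ then $\rho^+(C)=\infty$. Otherwise*

$$u-1\le k\rho^+(C)\le u-\frac{u}{2u^2-1},$$

*and both bounds are attained for every $u\ge1$.*

**Proof:** For each integer $s$ with $1\le s<u$, Propositions 3 and 5(1) give $f\le f_k$ on $B(\mathbf x^C,s/k)$. This proves the lower bound and the case $u=\infty$.

If $u=0$, then $C$ lies in a larger clique $D$. The function $f$ is concave on the segment from $\mathbf x^C$ to $\mathbf x^D$, and $f(\mathbf x^D)>f_k$. So $\rho^+(C)=0$.

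Let $1\le u<\infty$, and take a clique $D$ with $|C\setminus D|=u$ and $|D\setminus C|=u+1$. For $0\le t\le u$, let $\mathbf p$ equal $1-t/u$ on $C\setminus D$, $1$ on $C\cap D$, $t/(u+1)$ on $D\setminus C$, and $0$ elsewhere. Then $d(\mathbf p/k,\mathbf x^C)=t/k$, and (4) gives

$$\varphi(\mathbf p)-k\ge2t(1-u+t)-\frac{t^2}{u+1}-\frac{t^2}{u}. \tag{10}$$

The right side is positive exactly when $t>u-u/(2u^2-1)$. This proves the upper bound.

To attain it, let $G$ be the disjoint union of complete graphs on $C$ and $D$, of sizes $u$ and $u+1$. Averaging any $\mathbf x\in\mathcal K$ within each clique does not decrease $f$. It produces the point above with $t=k\,x(D)\le k\,d(\mathbf x,\mathbf x^C)$, and in this graph (10) is an equality.

To attain the lower bound, let $V$ consist of two cliques $C=\{1,\dots,u\}$ and $S=\{j_0,\dots,j_u\}$, with $N_{j_0}=C$ and $N_{j_i}=\{i\}$ for $i\ge1$. Then $r^+(C)=u$. The clique $C'=\{j_1,\dots,j_{u-1},u\}$ has size $u$ and $|C'\setminus S|=1$. Hence $r^+(C')\le1$, and so $\rho^+(C')=0$. It follows that $k\rho^+(C)\le k\,d(\mathbf x^{C'},\mathbf x^C)=u-1$. ∎

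At integer multiples of $1/k$, the estimates become exact characterizations.

**Corollary 9** *Let $C$ be any set of $k\ge1$ vertices, and let $s\ge1$ be an integer.*

1. *The vector $\mathbf x^C$ is the unique maximum of $f$ on $B(\mathbf x^C,s/k)$ if and only if $C$ is a clique with $r(C)>s$.*
2. *If $C$ is a clique, then $\mathbf x^C$ is a maximum of $f$ on $B(\mathbf x^C,s/k)$ if and only if $r^+(C)>s$.*

**Proof:** In part 1, sufficiency is (8). Conversely, a unique maximum on the ball is a strict local maximum, so $C$ is a strictly maximal clique by Theorem 2. If $r(C)\le s$, the ball would contain the point $\mathbf x^D$ from the proof of Theorem 6, contradicting uniqueness.

In part 2, sufficiency is the first step in the proof of Theorem 8. If $r^+(C)\le s$, that theorem gives $k\rho^+(C)<s$. ∎

The four bounds (2) also hold for the regularized objective $f(\mathbf x)+\frac c2\|\mathbf x\|^2$ with $0<c<1$, introduced by Bomze [8] for $c=1/2$. Indeed, on $\mathcal K$ we have

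$$1-2f(\mathbf x)-c\|\mathbf x\|^2\ge(1-c)(1-2f(\mathbf x)),$$

with equality at characteristic vectors of cliques. A point at least as good as $\mathbf x^C$ for the new objective is thus at least as good for $f$, and $\mathbf x^D$ still ties with $\mathbf x^C$. We do not claim that the lower bounds remain sharp there.

## 3 INFEASIBLE MAXIMA

Following [2], a local maximum is *infeasible* if it is not the characteristic vector of a maximal clique. To treat such maxima we need an inequality that is not tied to a single clique. For a clique $L$, possibly empty, let $\omega(L)$ be the largest size of a clique containing $L$.

**Theorem 10** *Let $L$ be a random clique of $G$ with marginals $\mathbf v$. Then $\varphi(\mathbf p)\le\mathbb E\,\omega(L)$ for every $\mathbf p\ge\mathbf v$.*

**Proof:** On the nonnegative orthant, $\varphi(\mathbf p)\le\sum_i(2p_i-p_i^2)$. So $\varphi$ attains a maximum on $\{\mathbf p\ge\mathbf v\}$, and we may assume that $\mathbf p$ is a maximizer. Put $\mathbf y=\mathbf p-\mathbf v$. The first-order conditions say that $(M\mathbf p)_j\ge1$ for all $j$, with equality if $y_j>0$. Hence

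$$\varphi(\mathbf p)\le p(V)=\mathbb E|L|+y(V).$$

We extend $L$ by the weighted random-order rule used for Caro–Wei bounds (see [11]). Give each $j$ with $y_j>0$ an exponential clock of rate $y_j$, independent of the other clocks and of $L$. Let $T$ consist of those $j$ with $y_j>0$ such that

- (a) $j\notin L$ and $j$ is adjacent to every vertex of $L$, and
- (b) the clock of $j$ rings before all clocks of its non-neighbors.

Then $L\cup T$ is a clique of size $|L|+|T|$. By the union bound, (a) has probability at least $1-(M\mathbf v)_j=(M\mathbf y)_j$. Event (b) is independent of (a) and has probability $y_j/(M\mathbf y)_j$. Thus $\mathbb E|T|\ge y(V)$, and $\varphi(\mathbf p)\le\mathbb E|L\cup T|\le\mathbb E\,\omega(L)$. ∎

Pelillo and Jagota evaluated $f$ on convex hulls of characteristic vectors [2, Theorem 10]. The next corollary bounds $f$ on the convex hull of balls around them.

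**Corollary 11** *Let $C_1,\dots,C_q$ be cliques of size $k$, and let $s_h$ be integers with $0\le s_h<r^+(C_h)$. Then $f\le f_k$ on the convex hull of $\bigcup_hB(\mathbf x^{C_h},s_h/k)$.*

**Proof:** The balls are convex, so a point of the hull is a convex combination $\mathbf x=\sum_h\alpha_h\mathbf x^h$ with $\mathbf x^h$ in the $h$-th ball. Proposition 4 gives a random $R_h\subseteq C_h$ with marginals $(1-kx_i^h)_+$ and $|R_h|\le s_h$. The clique $L_h=C_h\setminus R_h$ has marginals at most $k\mathbf x^h$, and $\omega(L_h)=k$ because $s_h<r^+(C_h)$.

Choose $h$ independently with probability $\alpha_h$, and let $L=L_h$. Theorem 10 gives $\varphi(k\mathbf x)\le k$, and (3) completes the proof. ∎

Now let $P_1,\dots,P_k$ be the classes of an induced complete $k$-partite subgraph of $G$. Their *plateau* is the polytope

$$F=\{\mathbf x\in\mathcal K: x(P_h)=1/k\text{ for } h=1,\dots,k\},$$

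on which $f=f_k$. A *transversal* is a clique consisting of one vertex from each class.

It is known that every local maximum lies on a plateau (see [3, 5]), and the reason is short. Suppose the support contained adjacent vertices $j,l$ and a third vertex $i$ adjacent to neither. Then $f$ would be strictly convex in the direction $\mathbf e_j+\mathbf e_l-2\mathbf e_i$, where the $\mathbf e_i$ are the unit vectors. So the support induces a complete multipartite graph, and the first-order conditions give its classes equal mass.

Corollary 9(2) extends to all plateaus.

**Theorem 12** *Let $F$ be a plateau with $k$ classes, and let $s\ge1$ be an integer. Every $\mathbf x^*\in F$ is a maximum of $f$ on $B(\mathbf x^*,s/k)$ if and only if $r^+(C)>s$ for every transversal $C$.*

**Proof:** The characteristic vectors of transversals lie in $F$, so necessity follows from Corollary 9(2).

For sufficiency, take $\mathbf x^*\in F$ and $\mathbf x\in B(\mathbf x^*,s/k)$, and put $v_i=k\min(x_i,x_i^*)$. The vector $\mathbf v$ is supported on the classes, with $v(P_h)\le1$ and $v(V)\ge k-s$. Proposition 4 gives a random set $L$ with marginals $\mathbf v$, with at least $k-s$ vertices, and with at most one vertex in each class.

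Each outcome of $L$ extends to a transversal $C$ with $|C\setminus L|\le s<r^+(C)$. Hence $\omega(L)=k$. Since $k\mathbf x\ge\mathbf v$, Theorem 10 and (3) give $f(\mathbf x)\le f_k$. ∎

## 4 OPEN QUESTIONS

Theorem 12 treats all points of a plateau together. Is there a combinatorial estimate, accurate to $O(1/k)$, for the radius of a single infeasible maximum? The examples for the Euclidean lower bound have $k\to\infty$. What is the best bound when both $k$ and $r$ are fixed? What are the sharp constants for the $\ell_p$ distance with $1<p<2$?
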